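\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Query/Accuracy Tradeoffs for Learning a Gaussian ReLU\\ from Exact Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of the population square loss and its gradient are needed to find a ReLU with loss $\opt+\epsilon$. The examples are standard Gaussian in $\R^d$, the labels are arbitrary in $[0,1]$, and the evaluations are \emph{exact}. For all small $\epsilon$ and all $d\ge1/\epsilon$, the following hold unconditionally.
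\begin{itemize}
\item Every randomized algorithm needs $2^{\Omega(1/\epsilon)}$ evaluations, and every deterministic algorithm needs $(2\epsilon d)^{\Omega(1/\epsilon)}$.
\item Both bounds are optimal up to the constant in the exponent. In particular, $2^{O(1/\epsilon)}$ gradients suffice to come within $\epsilon$ of the global minimum, whatever the dimension.
\end{itemize}
Goel, Karmalkar and Klivans \cite{GKK19} gave the first lower bound for gradient descent on this problem. Their proof and its later strengthenings use statistical queries, so they need an adversary who perturbs the gradients. Our results determine how much of the hardness remains without that adversary.
\end{abstract}

\section{Introduction}
For $w\in\R^d$ let $\relu_w(x)=\max(0,w\cdot x)$. Fitting this function to data is the simplest nonconvex problem that arises in training neural networks. Let $x\sim N(0,I_d)$, let the label $y\in[0,1]$ be arbitrary, and put
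\[
L(w)=\E[(\relu_w(x)-y)^2],\qquad \opt=\min_{\|w\|\le1}L(w).
\]
Gradient methods recover a ReLU from noiseless labels \cite{Sol17}, and they reach loss $O(\opt)+\epsilon$ in general \cite{DGKKS20,DKTZ22}. Goel, Karmalkar and Klivans \cite{GKK19} proved a $d^{\Omega(\log(1/\epsilon))}$ statistical-query (SQ) lower bound for reaching $\opt+\epsilon$. They concluded, with no complexity assumption, that gradient descent does not find the global minimum in polynomial time.

An SQ argument shows that the informative part of the gradient is tiny, and then lets the oracle erase it. This does not tell us whether the gradient itself determines the answer. On the usual hard instances it does. If the labels depend only on $v\cdot x$, then $\nabla L(w)$ lies in the span of $w$ and $v$, and a single exact gradient typically reveals $v$.

Here we give the algorithm the exact values of $L(w)$ and $\nabla L(w)$ at points of its choice, and we allow any computation between queries. This is the classical first-order oracle model \cite{NY83}. It includes gradient descent on $L$ with any initialization, step sizes, momentum, normalization, line search or restarts.

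\subsection{Our Results}
Throughout, $\epsilon$ is below a small absolute constant. Our first result is that the problem remains hard.

\begin{theorem}[Informal version of Theorems \ref{thm:rand} and \ref{thm:det}]\label{thm:introlower}
Let $d\ge1/\epsilon$. To find a ReLU with loss $\opt+\epsilon$, a randomized algorithm needs $2^{\Omega(1/\epsilon)}$ exact gradient queries, and a deterministic algorithm needs $(2\epsilon d)^{\Omega(1/\epsilon)}$.
\end{theorem}

At $\epsilon=1/d$, every first-order method therefore takes $2^{\Omega(d)}$ steps, although polynomially many random examples determine a solution. The randomized bound holds for a much stronger oracle, and as a result it survives overparameterization.

\begin{corollary}\label{cor:net}
Let $d\ge1/\sqrt\epsilon$. Consider any randomized procedure that trains a network $\sum_{j\le M}a_j\sigma(w_j\cdot x+b_j)$ from $T$ exact evaluations of its population square loss and gradient, where $\sigma$ and $\sigma'$ have polynomial growth. Suppose that for all labels in $\{\pm1\}$, with probability $2/3$, the final network has loss within $\epsilon$ of the best single ReLU or better. Then $MT\ge2^{\Omega(1/\sqrt\epsilon)}$.
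\end{corollary}

Our second result is that Theorem \ref{thm:introlower} cannot be improved.

\begin{theorem}[Informal version of Theorem \ref{thm:upper}]
A randomized algorithm finds a ReLU with loss $\opt+\epsilon$ from $2^{O(1/\epsilon)}$ exact gradient queries, independently of $d$. For $d\ge1/\epsilon$, a deterministic algorithm does so from $(2\epsilon d)^{O(1/\epsilon)}$ queries.
\end{theorem}

So the best accuracy attainable with polynomially many gradients is $\epsilon=\Theta(1/\log d)$. Also, no bound of the form $d^{g(\epsilon)}$ with $g$ unbounded, including that of \cite{GKK19}, extends to randomized methods with exact gradients. The randomized algorithm needs only $O(\epsilon^{-1}\log d)$ bits of each gradient coordinate.

\subsection{Our Techniques}
\paragraph{Hardness Result.} We plant a wave of frequency about $1/\sqrt\epsilon$ in a random direction $v$. The oracle adds no noise, so we build the noise into the labels, as a tiny random function that is fixed once and for all. It is not enough for this mask to dominate the wave in each answer. The algorithm can combine exact answers with enormous coefficients, for instance to compute high derivatives. The mask must dominate in \emph{every linear combination} of the answers.

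The key observation is that the degree-$\ell$ Hermite tensors of the queries lie in low-dimensional spaces $W_\ell$ that satisfy $W_{a+b}\subseteq W_a\otimes W_b$. If one tensor power of $v$ is nearly orthogonal to the corresponding space, then the projections of all higher powers decay geometrically. One event of high probability thus controls all linear combinations at all degrees.

\paragraph{Algorithm.} In high dimension, the degree-$\ell$ spherical harmonic of the loss has size about $d^{-\ell/2}$ at a random point, so lower degrees swamp it. A discrete Fourier transform along a random great circle cancels the lower degrees exactly. This gives an estimator whose error does not depend on $d$. We apply it to the gradient and show that the gradients on $2^{O(1/\epsilon)}$ random circles, together with the query points and some coordinate vectors, span a space containing a near-optimal direction. We then search that space.

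\subsection{Related Work}
The SQ bound of \cite{GKK19} was strengthened in \cite{DKZ20,GGK20,DKPZ21}. The strongest form \cite{DKPZ21} says that an algorithm needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(k)}$, where $k=\mathrm{poly}(1/\epsilon)$ is an $L^1$ approximation degree. The lower bounds for gradient methods on shallow networks in \cite{Sha18,SVWX17,GGJKK20} also use an inexact oracle. None of these applies at tolerance zero. Neither does cryptographic hardness of learning from examples \cite{DKR23}, since examples do not supply exact gradients. Abbe et al.\ \cite{AKMSS21} showed that precision can take gradient descent beyond the SQ model, using empirical gradients of specially designed networks. We know of no earlier superpolynomial lower bound for this problem in the exact first-order model.

The closest algorithmic result is due to Diakonikolas et al.\ \cite{DKKTZ24}. They learn a ReLU in time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$ from queries to the \emph{label function}, and they rule out polynomial time for proper learners under the small-set expansion hypothesis. We follow their outline of reducing the dimension and then searching. Their oracle behaves very differently from ours, since $\mathrm{poly}(d/\epsilon)$ label queries suffice.

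Several of our ingredients have earlier sources. Periodic functions of a hidden direction are the hard instances of \cite{Sha18,SVWX17}. Gaussian priors have been used against exact adaptive queries in information-based complexity \cite{Hei92} and for PCA \cite{SER18}. Our use of low-dimensional tensor spaces is related to the partial derivative method \cite{NW96}, and to the fact, exploited in \cite{ES16}, that a ridge function occupies one line in frequency space. The deterministic bound combines a resisting oracle \cite{NY83} with the moment-matching dual function of \cite{DKPZ21}. Randomization is also known to remove the dependence on dimension when finding stationary points of nonsmooth functions \cite{JKLSZ23}.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. For functions, $\|\cdot\|_p$ and $\ip\cdot\cdot$ refer to the standard Gaussian measure, or to the uniform probability measure when the domain is a sphere. All implicit constants are absolute.

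\paragraph{The Loss.} Let $F(w)=\E[y\,\relu_w(x)]$, so that $L(w)=\E y^2+\|w\|^2/2-2F(w)$. The function $F$ is $1$-Lipschitz and positively homogeneous. For $w\ne0$ we have $\nabla F(w)=\E[y\,\mathbf 1(w\cdot x>0)\,x]$ and $F(w)=w\cdot\nabla F(w)$. For a unit vector $u$ we have $0\le F(u)\le1/\sqrt{2\pi}$. The best point on the ray through $u$ is $2F(u)u$, which has norm less than $1$. With $F_*=\max_{\|u\|=1}F(u)$, this gives
\begin{equation}\label{eq:ray}
\min_{s\ge0}L(su)-\opt=2\big(F_*^2-F(u)^2\big).
\end{equation}
Suppose that $\E[y\mid x]=(1+\mu(x))/2$ and that $v$ is a unit vector with $\ip\mu{\relu_v}\ge0$. Then $F(v)\ge1/(2\sqrt{2\pi})$, so for all $s\ge0$ and unit $u$,
\begin{equation}\label{eq:gap}
L(su)-\opt\ge\tfrac16\big(\ip\mu{\relu_v}-\ip\mu{\relu_u}\big).
\end{equation}

\paragraph{Oracles.} Algorithms are adaptive measurable strategies, and we count only their queries. We may assume that a strategy is defined on every sequence of answers.

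\begin{definition}
A \emph{gradient query} at $w$ returns $L(w)$ and, if $w\neq0$, $\nabla L(w)$. An algorithm is \emph{$\epsilon$-accurate} if, for every distribution with $x\sim N(0,I_d)$ and $y\in[0,1]$, it outputs $w$ with $L(w)\le\opt+\epsilon$ with probability at least $2/3$.
\end{definition}

\begin{definition}
A \emph{ridge query} consists of $w\in\R^d$ and a measurable $f:\R\to\R$ of polynomial growth. It returns $\E[y f(w\cdot x)]$ and $\E[y f(w\cdot x)\,x]$.
\end{definition}

If $y\in\{0,1\}$ then $\E y^2=\E y$, so $T$ gradient queries can be simulated by $T+1$ ridge queries.

\paragraph{Hermite Analysis.} Let $h_\alpha$, $\alpha\in\mathbb N^n$, be the orthonormal Hermite polynomials for $g\sim N(0,I_n)$. The degree-$\ell$ part of a square integrable function $A$ corresponds to a symmetric tensor $A_\ell\in(\R^n)^{\otimes\ell}$, defined by
\begin{equation}\label{eq:gen}
\E[A(g+\xi)]=\E\big[A(g)e^{\xi\cdot g-\|\xi\|^2/2}\big]=\sum_{\ell\ge0}\frac{\ip{A_\ell}{\xi^{\otimes\ell}}}{\sqrt{\ell!}}.
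\end{equation}
We have $\ip AB=\sum_\ell\ip{A_\ell}{B_\ell}$ and $\|A_\ell\|^2=\sum_{|\alpha|=\ell}\ip A{h_\alpha}^2$. The definition of $A_\ell$ extends to complex-valued $A$ by linearity. We use three known facts.

\begin{fact}[Cram\'er's inequality \cite{Ind61}]\label{fact:cramer}
$|h_\alpha(g)|\le e^{\|g\|^2/4}$ for all $\alpha$ and $g$.
\end{fact}

\begin{fact}\label{fact:moment}
For independent uniform $v,v'\in\Sph^{n-1}$, $\E(v\cdot v')^{2j}=\prod_{i<j}\frac{2i+1}{n+2i}\le(j/n)^j$.
\end{fact}

\begin{fact}[\cite{Gan08}; see Table 2 of \cite{DKPZ21}]\label{fact:l1}
There are constants $0<c_1<1<c_2$ such that for all $k\ge1$, the distance in $L^1(N(0,1))$ from $\max(0,t)$ to the polynomials of degree at most $k$ lies in $[c_1/k,\,c_2/k]$.
\end{fact}

\section{Hardness of Learning a ReLU from Exact Gradients}\label{sec:rand}
In this section $m$ is a large integer, $n=2^{14}m$, and $1\le T\le2^m/n$. The labels will depend only on the first $n$ coordinates of $x$, which we call $z$.

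Let $U=(u_1,\dots,u_T)$ be unit vectors in $\R^n$. Put $D_\ell(u,e)=\frac{d}{ds}(u+se)^{\otimes\ell}|_{s=0}$ and define
\[
W_0=\R,\qquad W_\ell=\mathrm{span}\{D_\ell(u_t,e):t\le T,\ e\in\R^n\}\quad(\ell\ge1).
\]
The space $W_\ell$ consists of symmetric tensors, contains every $u_t^{\otimes\ell}$, and has dimension at most $Tn\le2^m$. Let $\Pi_\ell$ be the orthogonal projection onto it, and let $\mathcal W_U=\{A:A_\ell\in W_\ell\text{ for all }\ell\}$.

If $A(g)$ is $f(u_t\cdot g)$ or $f(u_t\cdot g)g_i$, then the left side of \eqref{eq:gen} has the form $f_1(u_t\cdot\xi)+\xi_if_2(u_t\cdot\xi)$. Hence these functions belong to $\mathcal W_U$.

We say that a unit vector $v$ is \emph{hidden from $U$} if $\|\Pi_mv^{\otimes m}\|\le8^{-m}$. The key property is the following.

\begin{lemma}[Hidden Direction Lemma]\label{lem:hidden}
For every $U$, a uniform $v\in\Sph^{n-1}$ is hidden with probability at least $1-2^{-m/2}$. If $v$ is hidden, then for all $a,b\ge0$,
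\[
\|\Pi_{a+2b}(v^{\otimes a}\otimes I_n^{\otimes b})\|\le16^m8^{-a}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma=\E[v^{\otimes m}(v^{\otimes m})^{\top}]$. By Fact \ref{fact:moment}, $\|\Sigma\|_F^2=\E(v\cdot v')^{2m}\le2^{-14m}$. Therefore
\[
\E\|\Pi_mv^{\otimes m}\|^2=\mathrm{tr}(\Pi_m\Sigma)\le\|\Pi_m\|_F\|\Sigma\|_F\le2^{m/2-7m},
\]
and Markov's inequality gives the first statement.

The product rule gives $D_{a+b}(u,e)=D_a(u,e)\otimes u^{\otimes b}+u^{\otimes a}\otimes D_b(u,e)$. Thus $W_{a+b}\subseteq W_a\otimes W_b$, and for tensors $X,Y$ of orders $a,b$,
\begin{equation}\label{eq:submult}
\|\Pi_{a+b}(X\otimes Y)\|\le\|\Pi_aX\|\,\|\Pi_bY\|.
\end{equation}
For hidden $v$ it follows that $\|\Pi_av^{\otimes a}\|\le8^{-m\lfloor a/m\rfloor}\le8^{m-a}$.

Permuting the modes of a tensor does not change its projection onto a space of symmetric tensors. One such permutation turns $I_n^{\otimes b}$ into the identity matrix on $(\R^n)^{\otimes b}$. The projection of that matrix onto $W_b\otimes W_b\supseteq W_{2b}$ is the matrix $\Pi_b$. Hence $\|\Pi_{2b}I_n^{\otimes b}\|\le\|\Pi_b\|_F\le2^{m/2}$. One more use of \eqref{eq:submult} finishes the proof.
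\end{proof}

We now define the planted wave:
\[
S_v(z)=-\Big(\frac{e\|z\|^2}{n}\Big)^{n/2}e^{-\|z\|^2/2}\cos(6\sqrt n\,v\cdot z).
\]
The radial factor has maximum $1$, attained at $\|z\|^2=n$, so $|S_v|\le1$. This factor makes the wave decay at infinity, which lets a bounded mask cover it. It costs only a constant factor in correlation, as the next claim shows. Claims are proved in Appendix \ref{app:proofs}.

\begin{claim}\label{claim:corr}
There is a constant $c_3>0$ such that $\ip{S_v}{\relu_v}\ge4c_3/n$ for all large $n$.
\end{claim}

Put $\omega^2=18n$ and write $S_v(z)=e^{-\|z\|^2/2}A^v(\sqrt2z)$, where
\[
A^v(g)=-\Big(\frac{e\|g\|^2}{2n}\Big)^{n/2}\cos(\omega\,v\cdot g).
\]

\begin{lemma}\label{lem:wave}
If $v$ is hidden from $U$, then $\sum_{\ell\ge0}2^\ell\|\Pi_\ell A^v_\ell\|\le32^{-n}$.
\end{lemma}
\begin{proof}
For complex $\tau$ with $|\tau|=1/40$, let $E^\tau(g)=\exp(\tau\|g\|^2+i\omega\,v\cdot g)$. This function is square integrable. By Cauchy's formula, $\|g\|^n$ is the average of $(n/2)!\,\tau^{-n/2}e^{\tau\|g\|^2}$ over this circle. So $A^v$ is the real part of an average of the functions $E^\tau$, with coefficients of modulus
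\[
(e/2n)^{n/2}\,(n/2)!\,40^{n/2}\le(10e)^{n/2}\le6^n.
\]
It suffices to bound the sum for each $E^\tau$. Let $\beta=1/(1-2\tau)$, so that $|\beta-1|\le1/19$. A Gaussian integral gives
\[
\E\big[E^\tau(g)e^{\xi\cdot g-\|\xi\|^2/2}\big]=\beta^{n/2}e^{-\beta\omega^2/2}\exp\Big(i\beta\omega\,v\cdot\xi+\frac{\beta-1}2\|\xi\|^2\Big).
\]
By \eqref{eq:gen}, $E^\tau_\ell$ is the symmetrization of
\[
\beta^{n/2}e^{-\beta\omega^2/2}\sqrt{\ell!}\sum_{a+2b=\ell}\frac{(i\beta\omega)^a((\beta-1)/2)^b}{a!\,b!}\;v^{\otimes a}\otimes I_n^{\otimes b}.
\]
Apply Lemma \ref{lem:hidden} and the inequality $(a+2b)!\le2^{a+2b}a!\,(2b)!\le2^a16^ba!\,(b!)^2$. We get
\[
\sum_\ell2^\ell\|\Pi_\ell E^\tau_\ell\|\le16^m|\beta|^{n/2}e^{-\mathrm{Re}(\beta)\omega^2/2}\sum_{a\ge0}\frac{(|\beta|\omega/\sqrt8)^a}{\sqrt{a!}}\sum_{b\ge0}(8|\beta-1|)^b.
\]
The sum over $b$ is less than $2$. By Cauchy--Schwarz, $\sum_at^a/\sqrt{a!}\le\sqrt2e^{t^2}$. Finally,
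\[
\frac{\mathrm{Re}\,\beta}2-\frac{|\beta|^2}8\ge\frac9{19}-\frac{50}{361}>\frac13 .
\]
So the sum for $E^\tau$ is at most $3\cdot16^m(20/19)^{n/2}e^{-6n}\le2^ne^{-6n}$. The sum for $A^v$ is then at most $(12e^{-6})^n\le32^{-n}$.
\end{proof}

Next we add the mask and deal with adaptivity.

\begin{lemma}\label{lem:ridge}
Let $d\ge n$. For every randomized algorithm that makes $T\le2^m/n$ ridge queries $(w_t,f_t)$, there are a function $\mu:\R^d\to[-1,1]$ and a unit vector $v$ with the following properties.
\begin{enumerate}
\item $\ip\mu{\relu_v}\ge c_3/n$.
\item If the algorithm is run on labels with $\E[y\mid x]=\mu(x)$, then with probability at least $0.9$, every $h$ in the span of the functions $f_t(w_t\cdot x)$ satisfies $|\ip\mu h|\le2^{-n}\|h\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The instance.} Draw $v$ uniformly from $\Sph^{n-1}$, and draw independent standard Gaussians $\nu_\alpha$. Define
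\[
B=8^{-n}\sum_{\alpha\in\mathbb N^n}2^{-|\alpha|}\nu_\alpha h_\alpha,\qquad G(z)=e^{-\|z\|^2/2}B(\sqrt2z),\qquad \mu(x)=\frac{S_v(z)+G(z)}2.
\]
By Fact \ref{fact:cramer}, $\sup|G|\le8^{-n}\sum_\alpha2^{-|\alpha|}|\nu_\alpha|$. The right side has mean at most $4^{-n}$. Hence
\begin{equation}\label{eq:mask}
\Pr[\,\sup|G|\le2^{-n}\,]\ge1-2^{-n}.
\end{equation}

\emph{The answers.} For $\varphi:\R^d\to\R$ of polynomial growth, let $\varphi^\circ(g)=\E[\varphi(x)\mid z=g/\sqrt2]$. A change of variables and Jensen's inequality give
\begin{equation}\label{eq:change}
\E\big[e^{-\|z\|^2/2}A(\sqrt2z)\varphi(x)\big]=2^{-n/2}\ip A{\varphi^\circ},\qquad\|\varphi^\circ\|_2^2\le2^{n/2}\|\varphi\|_2^2 .
\end{equation}
Let $u_t\in\R^n$ be a unit vector parallel to the first $n$ coordinates of $w_t$, chosen arbitrarily if they vanish, and let $U=(u_1,\dots,u_T)$. If $\varphi$ is $f_t(w_t\cdot x)$ or $f_t(w_t\cdot x)x_i$, then $\varphi^\circ$ has the form $f(u_t\cdot g)$ or $f(u_t\cdot g)g_i$. So, up to a known factor, every number the algorithm receives is $\ip{A^v+B}\psi$ for some $\psi\in\mathcal W_U$ of its choice.

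Let $\|\psi\|_B^2=\E\ip B\psi^2=64^{-n}\sum_\ell4^{-\ell}\|\psi_\ell\|^2$. This norm comes from an inner product. If $v$ is hidden from $U$, then Lemma \ref{lem:wave} shows that for all $\psi\in\mathcal W_U$,
\begin{equation}\label{eq:snr}
|\ip{A^v}\psi|\le\sum_\ell\|\Pi_\ell A^v_\ell\|\,\|\psi_\ell\|\le32^{-n}\sup_\ell2^{-\ell}\|\psi_\ell\|\le4^{-n}\|\psi\|_B .
\end{equation}

\emph{Adaptivity.} Fix $v$ and the algorithm's coins. We compare the planted run, with answers $\ip{A^v+B}\psi$, to the null run, with answers $\ip B\psi$. Apply Gram--Schmidt in $\|\cdot\|_B$ to the functions $\psi$ as they are asked. Discard any that lie in the span of earlier ones, since their answers are already known. This gives an equivalent sequence of questions $\psi^1,\psi^2,\dots$ that is orthonormal, and each $\psi^j$ is determined by the earlier answers.

Conditioning the Gaussian process $\ip B\cdot$ on its value at one function does not change its law on the orthogonal complement of that function. By induction, given the past, the $j$th answer is $N(0,1)$ in the null run and $N(s_j,1)$ in the planted run, where $s_j=\ip{A^v}{\psi^j}$.

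Stop either run just before the first question that would make $\sum_js_j^2$ exceed $16^{-n}$. By the chain rule, the KL divergence between the two stopped transcripts is at most $16^{-n}/2$. By Pinsker's inequality, their total variation distance is at most $4^{-n}$.

Let $\mathcal H$ be the event that $v$ is hidden from the list $U$ produced by the complete run. On $\mathcal H$, applying \eqref{eq:snr} to $\sum_js_j\psi^j$ gives $\sum_js_j^2\le16^{-n}$, so the run is never stopped. Thus $\mathcal H$ is determined by the stopped transcript, and its probabilities in the two runs differ by at most $4^{-n}$.

Now average over $v$ and the coins. In the null run $U$ is independent of $v$, so Lemma \ref{lem:hidden} applies. In the planted run we therefore have $\Pr[\mathcal H]\ge1-2^{-m/2}-4^{-n}$.

\emph{Conclusion.} By this bound and \eqref{eq:mask}, we can fix $v$ and $(\nu_\alpha)$ so that $\sup|G|\le2^{-n}$ and $\mathcal H$ has probability at least $0.9$ over the coins. Then $|\mu|\le1$, and Claim \ref{claim:corr} gives the first property. For the second, note that $h^\circ\in\mathcal W_U$. On $\mathcal H$, \eqref{eq:change} and \eqref{eq:snr} give $|\ip{S_v}h|\le32^{-n}\|h\|_2$. Also $|\ip Gh|\le2^{-n}\|h\|_2$.
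\end{proof}

\begin{theorem}\label{thm:rand}
There is a constant $c>0$ such that for all small $\epsilon$ and all $d\ge1/\epsilon$, every $\epsilon$-accurate randomized algorithm makes at least $2^{c/\epsilon}$ gradient queries in the worst case. This holds even for labels in $\{0,1\}$, and even if ridge queries are allowed.
\end{theorem}
\begin{proof}
Let $n$ be the largest multiple of $2^{14}$ that is at most $\min(1,c_3/20)/\epsilon$. Suppose that the algorithm makes at most $2^m/n-2$ queries, and write its output as $su$ with $s\ge0$ and $\|u\|=1$. A ridge query for the labels $(1+y)/2$ can be simulated by the same query for labels $y\in\{\pm1\}$. Append the function $\relu_u$ as a last query and apply Lemma \ref{lem:ridge}. For labels in $\{0,1\}$ with mean $(1+\mu)/2$, inequality \eqref{eq:gap} shows that with probability at least $0.9$,
\[
L(su)-\opt\ge\tfrac16(c_3/n-2^{-n})>\epsilon .
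\]
Since $2^m/n=2^{\Omega(1/\epsilon)}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:net}]
For $y\in\{\pm1\}$, the loss of a network $h$ is $1+\|h\|_2^2-2\E[yh]$. Only the last term depends on the labels. That term and its gradient can be computed from two ridge queries per neuron. Append the $M$ neurons of the final network as queries. If $2MT+M\le2^m/n$, then on the instance of Lemma \ref{lem:ridge}, with probability at least $0.9$, the final loss is at least
\[
1+\|h\|_2^2-2^{1-n}\|h\|_2\ge1-4^{-n}.
\]
The ReLU with weight vector $(2c_3/n)v$ has loss at most $1-2(c_3/n)^2$. Take $n$ to be a small multiple of $1/\sqrt\epsilon$.
\end{proof}

\section{Lower Bounds for Deterministic Algorithms}
A deterministic algorithm can be given exactly the answers it would receive on random labels. To arrange this, we show that no low-dimensional space approximates all ReLUs in $L^1$.

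\begin{lemma}\label{lem:width}
There is a constant $C$ such that the following holds for all $k\ge1$ and $d\ge Ck$. Let $W$ be a space of square integrable functions on $\R^d$, of dimension $R\le(d/k)^{k/12}$. Then there are a unit vector $v$ and a function $\mu:\R^d\to[-1,1]$ such that $\mu$ is orthogonal to $W$ and $\ip\mu{\relu_v}\ge c_1/(2k)$.
\end{lemma}
\begin{proof}
Put $\delta=c_1/(4k)$. By Fact \ref{fact:l1} and the Hahn--Banach theorem, there is a function $\psi:\R\to[-1,1]$ that is orthogonal to all polynomials of degree at most $k$ and has correlation at least $4\delta$ with $\max(0,t)$. Let $\psi_v(x)=\psi(v\cdot x)$. Its Hermite expansion gives $|\ip{\psi_v}{\psi_{v'}}|\le|v\cdot v'|^k$. The operator norm of $\E_v[\psi_v\otimes\psi_v]$ is at most its Hilbert--Schmidt norm. So for uniform $v$ and every $f$, Fact \ref{fact:moment} gives
\begin{equation}\label{eq:bessel}
\E_v\ip f{\psi_v}^2\le\|f\|_2^2\big(\E_{v,v'}\ip{\psi_v}{\psi_{v'}}^2\big)^{1/2}\le\|f\|_2^2\,(k/d)^{k/2}.
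\end{equation}

By Auerbach's lemma, $W$ has a basis $\varphi_1,\dots,\varphi_R$ with $\|\varphi_i\|_1=1$ in which every $f\in W$ has coefficients of modulus at most $\|f\|_1$. Let $K=\{x:\sum_i|\varphi_i(x)|\le R/\delta^2\}$. Then $\Pr[x\notin K]\le\delta^2$ and $\|\varphi_i\mathbf 1_K\|_2^2\le R/\delta^2$. By \eqref{eq:bessel}, some $v$ satisfies
\[
\sum_i|\ip{\varphi_i\mathbf 1_K}{\psi_v}|\le R^{3/2}\delta^{-1}(k/d)^{k/4}\le\delta^{-1}C^{-k/8}\le\delta,
\]
provided that $C$ is large enough. For $f\in W$ with $\|f\|_1\le1$, it follows that
\[
\|\relu_v-f\|_1\ge\ip{\relu_v-f}{\psi_v\mathbf 1_K}\ge4\delta-\Pr[x\notin K]^{1/2}-\delta\ge2\delta .
\]
If $\|f\|_1>1$, the distance exceeds $1-1/\sqrt{2\pi}\ge2\delta$. So $\relu_v$ is at $L^1$ distance at least $2\delta$ from $W$, and the Hahn--Banach theorem gives $\mu$.
\end{proof}

\begin{theorem}\label{thm:det}
There is a constant $c>0$ such that for all small $\epsilon$ and all $d\ge1/\epsilon$, every $\epsilon$-accurate deterministic algorithm makes at least $(2\epsilon d)^{c/\epsilon}$ gradient queries in the worst case.
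\end{theorem}
\begin{proof}
Let $k=\lfloor c'/\epsilon\rfloor$ with $c'=\min(1/C,c_1/13)$. Run the algorithm on labels that are uniform on $\{0,1\}$ and independent of $x$. Say it queries $w_1,\dots,w_T$ and outputs $su$, with $s\ge0$ and $\|u\|=1$. Let $W$ be spanned by $1$, $\relu_u$ and the functions $\mathbf 1(w_t\cdot x>0)x_i$.

Suppose that $Td+2\le(d/k)^{k/12}$, and take $\mu$ from Lemma \ref{lem:width}. Labels in $\{0,1\}$ with mean $(1+\mu)/2$ produce the same answers, and hence the same output. By \eqref{eq:gap}, this output has excess loss at least $c_1/(12k)>\epsilon$, a contradiction.

So $Td+2>(d/k)^{k/12}$. Since $d/k\ge2\epsilon d\ge2$, we have $d=k(d/k)\le(d/k)^{k/24}$ for large $k$. The theorem follows.
\end{proof}

\section{Matching Algorithms}\label{sec:upper}
Let $d\ge3$, $k=\lceil18c_2/\epsilon\rceil$, $\eta=c_2/k$ and $J=2^{C'k}$, where $C'$ is a large integer constant. A \emph{random circle} in a subspace is a uniformly random orthonormal pair $(a,b)$ in that subspace, together with the points
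\[
u_s=a\cos t_s+b\sin t_s,\qquad t_s=\frac{2\pi s}{2k+1},\qquad s=0,\dots,2k.
\]
A gradient query at $u\neq0$ reveals $\nabla F(u)=(u-\nabla L(u))/2$, and hence $F(u)$.

\begin{algorithm}[H]
\caption{Learning a ReLU from gradients on random circles}\label{alg}
\textbf{Input} Gradient oracle for $L$, accuracy $\epsilon$\\
\textbf{Output} Weight vector $\widehat w$
\begin{algorithmic}[1]
\State If $d\le J$, set $V=\R^d$. Otherwise query the points of $J$ random circles in $\R^d$, and let $V$ be the span of these points, their gradients, and the coordinate vectors $e_1,\dots,e_J$.
\State Query $\Theta(\dim V\cdot\log(1/\eta))$ independent batches, each of $J$ random circles in $V$.
\State For each $v$ in an $\eta$-net of the unit sphere of $V$, compute the median over the batches of the estimate \eqref{eq:estimate} below. Let $\widehat v$ have the largest median.
\State Query $\widehat v$ and return $\widehat w=2F(\widehat v)\widehat v$.
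\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} is $\epsilon$-accurate and makes $2^{O(1/\epsilon)}$ gradient queries. For $d\ge1/\epsilon$, there is also an $\epsilon$-accurate deterministic algorithm that makes $(2\epsilon d)^{O(1/\epsilon)}$ queries.
\end{theorem}

The analysis uses spherical harmonics, whose standard properties are listed in Appendix \ref{app:facts}. From now on, $\Phi_\ell$ denotes the degree-$\ell$ harmonic component of a scalar or vector function $\Phi$ on $\Sph^{d-1}$. We extend $\Phi_\ell$ to $\R^d$ as a homogeneous harmonic polynomial. We write $\Phi_{\ge\ell}=\sum_{j\ge\ell}\Phi_j$, and $N_\ell$ for the dimension of the degree-$\ell$ harmonics. We need two claims about $F$.

\begin{claim}\label{claim:tail}
The series $\Gamma=\sum_{j\ge1}\nabla F_j$ converges in $L^2(\Sph^{d-1})$, and $\Gamma_\ell=\nabla F_{\ell+1}$. For almost every $u$, $\Gamma(u)$ lies in the span of $u$ and $\nabla F(u)$. For all $\ell\ge0$,
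\[
N_\ell\|F_{\ge\ell}\|_2^2\le1,\qquad N_\ell\|\Gamma_{\ge\ell}\|_2^2\le6(\ell+1).
\]
\end{claim}

\begin{claim}\label{claim:surrogate}
There are numbers $\kappa_0,\dots,\kappa_k$ of modulus $2^{O(k)}$, depending only on $d$ and $k$, such that $H=\sum_{\ell\le k}\kappa_\ell F_\ell$ satisfies $|H-F|\le\eta$ on $\Sph^{d-1}$.
\end{claim}

The next lemma is the source of the independence from $d$.

\begin{lemma}[Circle Lemma]\label{lem:circle}
Let $\Phi$ be a square integrable scalar or vector function on $\Sph^{d-1}$, let $\ell\le k$, and let $v$ be a unit vector. For a random circle, put
\[
X=\frac1{2k+1}\sum_s\Phi(u_s)e^{-i\ell t_s},\qquad Z=N_\ell\,(a\cdot v+i\,b\cdot v)^\ell .
\]
Let $\widehat\Phi_\ell(v)$ be the average of $\mathrm{Re}(XZ)$ over $J$ independent circles. Then
\[
\E\|\widehat\Phi_\ell(v)-\Phi_\ell(v)\|\le2^{\ell+1}J^{-1/4}\sqrt{N_\ell}\,\|\Phi_{\ge\ell}\|_2 .
\]
\end{lemma}
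\begin{proof}
Let $b_s=-a\sin t_s+b\cos t_s$. Each $(u_s,b_s)$ is a uniform orthonormal pair, and $u_s+ib_s=e^{-it_s}(a+ib)$. By parts (b) and (c) of Fact \ref{fact:sph},
\[
\E[XZ]=N_\ell\,\E[\Phi(a)(a\cdot v+i\,b\cdot v)^\ell]=N_\ell\,\E[\Phi(a)P_\ell(a\cdot v)]=\Phi_\ell(v).
\]
For $j<\ell$, the restriction of $\Phi_j$ to the circle is a trigonometric polynomial of degree at most $j$, so it contributes nothing to $X$. Each $u_s$ is uniform, so $(\E\|X\|^2)^{1/2}\le\|\Phi_{\ge\ell}\|_2$.

The variable $(a\cdot v)^2+(b\cdot v)^2$ has the $\mathrm{Beta}(1,d/2-1)$ distribution. With $(t)_j=t(t+1)\cdots(t+j-1)$, its moment of order $2\ell$ is
\[
\frac{(2\ell)!}{(d/2)_{2\ell}}\le4^\ell\Big(\frac{\ell!}{(d/2)_\ell}\Big)^2\le16^\ell\binom{d+\ell-1}{\ell}^{-2}\le\frac{16^\ell}{N_\ell^2}.
\]
Thus $(\E|Z|^4)^{1/4}\le2^\ell\sqrt{N_\ell}$. By H\"older's inequality, $Y=\mathrm{Re}(XZ)$ satisfies
\[
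(\E\|Y\|^{4/3})^{3/4}\le2^\ell\sqrt{N_\ell}\,\|\Phi_{\ge\ell}\|_2 .
\]
For independent copies $Y_1,\dots,Y_J$, symmetrization bounds the expected error of the average by
\[
\frac2J\,\E\Big(\sum_j\|Y_j\|^2\Big)^{1/2}\le\frac2J\,\E\Big(\sum_j\|Y_j\|^{4/3}\Big)^{3/4}\le2J^{-1/4}(\E\|Y\|^{4/3})^{3/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $3\le\dim V\le2^{O(k)}$, so Algorithm \ref{alg} makes $2^{O(k)}$ queries.

\emph{The subspace.} We show that with probability at least $0.95$, $V$ contains a unit vector $v'$ with $F(v')\ge F_*-6\eta$. We may assume that $d>J$. Since $\nabla H=\sum_{\ell<k}\kappa_{\ell+1}\Gamma_\ell$, Fact \ref{fact:sph}(b) and the two claims give
\[
\sum_{i=1}^d\ \sup_{\Sph^{d-1}}|\partial_iH|^2\le k\sum_{\ell<k}\kappa_{\ell+1}^2N_\ell\|\Gamma_\ell\|_2^2\le2^{O(k)}.
\]
For large $C'$, some index $i\le J$ therefore has $|\partial_iH|\le\eta/2$ on the whole sphere.

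Let $v^*$ maximize $H(v)+\eta v_i$ over the sphere. This vector does not depend on the algorithm's coins. There is a Lagrange multiplier $\rho$ with
\[
\nabla H(v^*)+\eta e_i=\rho\,v^*,
\]
and the $i$th coordinate of this equation shows that $|\rho|\ge\eta/2$.

Form the vector $\sum_{\ell<k}\kappa_{\ell+1}\widehat\Gamma_\ell(v^*)$ from the circles of Step 1. By Claim \ref{claim:tail}, it lies in $V$ almost surely. By Lemma \ref{lem:circle}, its expected distance from $\nabla H(v^*)$ is at most $2^{O(k)}J^{-1/4}\le\eta^2/40$. With probability at least $0.95$ this distance is at most $\eta^2/2$. In that case $v^*$ is within $\eta$ of $V$, and hence within $2\eta$ of a unit vector $v'\in V$. Then
\[
F(v')\ge F(v^*)-2\eta\ge H(v^*)-3\eta\ge\max_{\Sph^{d-1}}H-5\eta\ge F_*-6\eta .
\]

\emph{The search.} Condition on $V$ and let $r=\dim V$. The restriction of $F$ to $V$ is the function $F$ of the $r$-dimensional problem in which $x$ is replaced by its projection onto $V$. Apply the two claims and Lemma \ref{lem:circle} to that problem, with its own $H$, $N_\ell$ and $\kappa_\ell$. For each unit $v\in V$, one batch gives an estimate
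\begin{equation}\label{eq:estimate}
\sum_{\ell\le k}\kappa_\ell\widehat F_\ell(v)
\end{equation}
that is within $\eta$ of $H(v)$ with probability at least $3/4$. Take a net of size at most $(3/\eta)^r$. By a Chernoff bound and a union bound, with probability at least $0.95$ the median is within $2\eta$ of $F(v)$ at every point of the net. Then $F(\widehat v)\ge F(v')-5\eta\ge F_*-11\eta$. By \eqref{eq:ray}, the excess loss is at most $44F_*\eta\le18\eta\le\epsilon$.

\emph{The deterministic algorithm.} Let $Q_1,\dots,Q_N$ be an orthonormal basis of spherical harmonics of degrees $0,\dots,k$ on $\Sph^{d-1}$. Here $N\le\binom{d+k}k\le(2\epsilon d)^{O(1/\epsilon)}$. For unit vectors $u_1,\dots,u_M$, define
\[
\Delta_i(x)=\frac1M\sum_{t\le M}\relu_{u_t}(x)Q_i(u_t)-\E_u[\relu_u(x)Q_i(u)].
\]
For independent uniform $u_t$, the mean of $\sum_i\|\Delta_i\|_2^2$ is at most $N/M$. Fix points that achieve this bound. They do not depend on the labels.

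Query these points. The number $M^{-1}\sum_tF(u_t)Q_i(u_t)$ differs from $\ip F{Q_i}$ by $\E[y\Delta_i(x)]$, and the squares of these errors sum to at most $N/M$. Since $\sum_iQ_i(v)^2=N$ for every unit $v$, we obtain $H$ on the whole sphere with error at most $2^{O(k)}N/\sqrt M$. This is at most $\eta$ for some $M=2^{O(k)}N^2$. A maximizer $\widehat v$ of the approximation has $F(\widehat v)\ge F_*-4\eta$, and we finish as in Step 4.
\end{proof}

\noindent\textbf{Remark}: The estimators are linear in the answers, with coefficients of total size at most $2^{O(k)}d^k$, because $|Z|\le N_\ell\le d^\ell$. So the analysis of Algorithm \ref{alg} goes through, with slightly different constants, if each gradient has error at most $d^{-C''/\epsilon}$ for a large constant $C''$. Also, everything after Step 1 takes place in dimension $2^{O(k)}$. The number of real arithmetic operations is therefore $d$ times a function of $\epsilon$. That function is doubly exponential, because of the net.

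\section{Conclusions and Open Problems}
For $d\ge1/\epsilon$, the exact first-order query complexity of fitting a ReLU under Gaussian marginals is $2^{\Theta(1/\epsilon)}$ with randomness and $(2\epsilon d)^{\Theta(1/\epsilon)}$ without it. The failure of gradient descent identified in \cite{GKK19} thus persists when nothing is perturbed, while for randomized methods the dependence on $d$ disappears. Our lower bounds concern population gradients. They do not cover methods that see individual examples, such as stochastic gradient descent. Corollary \ref{cor:net} relies on the network being a sum of ridge functions. Does a similar bound hold for exact gradients of networks with two hidden layers? Can the running time of Algorithm \ref{alg} be brought down to $\mathrm{poly}(d)2^{O(1/\epsilon)}$?

\appendix
\section{Useful Properties}\label{app:facts}
Let $P_\ell$ be the degree-$\ell$ Gegenbauer polynomial for $\Sph^{d-1}$, normalized so that $P_\ell(1)=1$. Let $\nabla_S$ denote the tangential gradient, and let $\theta$ be uniform on the sphere.

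\begin{fact}[see \cite{AH12} and Chapter 3 of \cite{Gro96}]\label{fact:sph}
Let $d\ge3$, and let $a,v$ be unit vectors.
\begin{enumerate}
\item[(a)] $N_\ell=\frac{2\ell+d-2}{d-2}\binom{\ell+d-3}{\ell}\le\binom{d+\ell-1}\ell$. In particular, $N_{\ell+1}/N_\ell\ge\frac{\ell+d-2}{\ell+1}\ge1$.
\item[(b)] An orthonormal basis $(Q_i)$ of the degree-$\ell$ harmonics satisfies $\sum_iQ_i(a)Q_i(v)=N_\ell P_\ell(a\cdot v)$. Hence $\Phi_\ell(v)=N_\ell\E[\Phi(\theta)P_\ell(\theta\cdot v)]$ and $\|\Phi_\ell(v)\|\le\sqrt{N_\ell}\|\Phi_\ell\|_2$.
\item[(c)] (Laplace) If $b$ is a uniform unit vector orthogonal to $a$, then $\E(a\cdot v+i\,b\cdot v)^\ell=P_\ell(a\cdot v)$.
\item[(d)] (Funk--Hecke) For bounded $f$, the operator that sends $\Phi$ to $u\mapsto\E[\Phi(\theta)f(u\cdot\theta)]$ multiplies $\Phi_\ell$ by $\lambda_\ell(f)=\E[f(\theta_1)P_\ell(\theta_1)]$. The degree-$\ell$ component of $f(\theta_1)$ has squared norm $N_\ell\lambda_\ell(f)^2$.
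\item[(e)] If $\Phi$ is Lipschitz, then $\nabla_S\Phi=\sum_\ell\nabla_S\Phi_\ell$ is an orthogonal sum in $L^2$, and $\|\nabla_S\Phi_\ell\|_2^2=\ell(\ell+d-2)\|\Phi_\ell\|_2^2$.
\item[(f)] For $f(t)=|t|$ and even $\ell$, $\lambda_{\ell+2}(f)/\lambda_\ell(f)=(1-\ell)/(\ell+d+1)$.
\end{enumerate}
\end{fact}

\begin{fact}[Hypercontractivity; see \cite{OD14}]\label{fact:hyper}
Under the Gaussian measure, a polynomial $p$ of degree at most $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. By H\"older's inequality, it follows that $\|p\|_2\le3^k\|p\|_1$.
\end{fact}

\section{Omitted Proofs}\label{app:proofs}
\begin{proof}[Proof of Claim \ref{claim:corr}]
For $s\ge0$ let $\chi_j(s)=(es/2j)^je^{-s/2}$, which lies in $[0,1]$. Let $\phi$ be the standard normal density, let $Q$ be chi-squared with $n-1$ degrees of freedom, and put
\[
p(t)=\phi(t)\,\E\chi_{n/2}(t^2+Q),\qquad q(t)=t\,p(t),\qquad\gamma=6\sqrt n .
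\]
We have $\chi_j'=\frac e2(1-1/j)^{j-1}\chi_{j-1}-\frac12\chi_j$. So the first three derivatives of $\chi_{n/2}$ are bounded by an absolute constant. Hence $q$ and its first three derivatives are $O((1+|t|)^4\phi(t))$, uniformly in $n$. Since $q(0)=0$ and $q'(0)=p(0)$, three integrations by parts give
\[
\ip{S_v}{\relu_v}=-\int_0^\infty q(t)\cos(\gamma t)\,dt=\frac{p(0)}{\gamma^2}-\frac1{\gamma^3}\int_0^\infty q'''(t)\sin(\gamma t)\,dt=\frac{p(0)}{36n}+O(n^{-3/2}).
\]
It remains to bound $p(0)$ from below. Since $\E(Q-n)^2\le2n$, we have $|Q-n|\le2\sqrt n$ with probability at least $1/2$. For $|\delta|\le n/2$,
\[
\log\chi_{n/2}(n+\delta)=\frac n2\Big(\log\Big(1+\frac\delta n\Big)-\frac\delta n\Big)\ge-\frac{\delta^2}{2n}.
\]
Therefore $p(0)\ge\phi(0)e^{-2}/2$ for $n\ge16$.
\end{proof}

For the last two proofs, let $\theta=x/\|x\|$, let $r_d=\E\|x\|\le\sqrt d$, and let $\bar y(\theta)=\E[\,y\|x\|\mid\theta\,]/r_d$. Since $\|x\|$ is independent of $\theta$, we have $0\le\bar y\le1$ and
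\[
F(u)=\E[\bar y(\theta)\,r_d\max(0,u\cdot\theta)]=\E[\bar y(\theta)\relu_u(x)].
\]
By Fact \ref{fact:sph}(d), $F_\ell=\lambda_\ell\bar y_\ell$, where $\lambda_\ell$ is the multiplier of the function $r_d\max(0,t)$.

\begin{proof}[Proof of Claim \ref{claim:tail}]
Parts (d) and (e) of Fact \ref{fact:sph}, applied to $r_d\max(0,\theta_1)$, give
\[
\sum_jN_j\lambda_j^2=\frac{r_d^2}{2d}\le1,\qquad\sum_jj(j+d-2)N_j\lambda_j^2\le r_d^2\le d .
\]
Since $\|F_j\|_2\le|\lambda_j|$ and $N_j$ is nondecreasing, the first bound gives $N_\ell\|F_{\ge\ell}\|_2^2\le1$.

The coordinates of $\nabla F_j$ are homogeneous harmonic polynomials of degree $j-1$, so the terms of $\Gamma$ are orthogonal. On the sphere, $\nabla F_j(u)=\nabla_SF_j(u)+jF_j(u)u$. Thus $\|\nabla F_j\|_2^2\le2j(j+d-2)\lambda_j^2$. The series converges, and by Fact \ref{fact:sph}(a),
\[
\|\Gamma_{\ge\ell}\|_2^2\le\sum_{j>\ell}2j(j+d-2)\lambda_j^2\le\frac{2d}{N_{\ell+1}}\le\frac{6(\ell+1)}{N_\ell}.
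\]
By Fact \ref{fact:sph}(e), the tangential part of $\Gamma(u)$ equals $\nabla_SF(u)=\nabla F(u)-F(u)u$ for almost every $u$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:surrogate}]
By Fact \ref{fact:l1}, some polynomial $p$ of degree at most $k$ is within $\eta$ of $\max(0,t)$ in $L^1$. Taking the even part of the error does not increase its norm, so we may assume that the odd part of $p$ is $t/2$. For unit $u$, let $H(u)=\E[\bar y(\theta)p(u\cdot x)]$. Then $|H-F|\le\eta$.

Let $\pi_\ell$ be the multipliers of the polynomial $t\mapsto\E\,p(\|x\|t)$, so that $H=\sum_{\ell\le k}\pi_\ell\bar y_\ell$. For odd $\ell$ we have $\pi_\ell=\lambda_\ell$, because the odd parts of the two kernels agree, and we set $\kappa_\ell=1$. For even $\ell$ we set $\kappa_\ell=\pi_\ell/\lambda_\ell$.

By Jensen's inequality and Fact \ref{fact:hyper}, $N_\ell\pi_\ell^2\le\|p\|_2^2\le2^{O(k)}$. In the other direction, $N_0\lambda_0^2=1/(2\pi)$, and for even $\ell$ parts (a) and (f) of Fact \ref{fact:sph} give
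\[
\frac{N_{\ell+2}\lambda_{\ell+2}^2}{N_\ell\lambda_\ell^2}\ge\frac{(\ell-1)^2}{(\ell+1)(\ell+2)}\cdot\frac{(\ell+d-2)(\ell+d-1)}{(\ell+d+1)^2}\ge\frac1{12}\cdot\frac18 .
\]
Hence $N_\ell\lambda_\ell^2\ge2^{-O(k)}$ for even $\ell\le k$, and $|\kappa_\ell|\le2^{O(k)}$.
\end{proof}

\end{document}
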